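\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bz}{\beta^0}
\newcommand{\bh}{\widehat b}
\newcommand{\Sh}{\widehat S}
\newcommand{\Ev}{\mathcal E}
\newcommand{\sg}[1]{\left\|#1\right\|_{\mathrm{sg}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Multiple Sample Splitting for High Dimensional Generalized Linear Models: Only the Weak Signals Need to Be Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for prespecified coefficients of a high dimensional generalized linear model by averaging over sample splits. The existing normality theorem for this approach requires fewer than $n^{1/3}$ nonzero coefficients, a lower bound on each of them, and two stability conditions on the selected model. We give a polynomial time splitting procedure for which these requirements are replaced by a single one: the coefficients smaller than a constant multiple of $\sqrt{\log(p)/n}$ have $\ell_1$ norm $o(1/\sqrt{\log p})$. No condition is placed on the number of larger coefficients, which can be of order $n/\log p$, and the inverse information matrix need not be sparse. The studentized estimator is asymptotically normal for any number of splits, and it can attain the oracle variance when there are no weak signals. A matching lower bound shows that, for $p\ge n^{1+\epsilon}$, no procedure gives root-$n$ normal inference under a larger bound on the weak signals.
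\end{abstract}

\section{Introduction}

A medical trait may depend on a great many genetic markers. Some of their effects are large enough to be detected in a given study, and others are not. Theory for generalized linear models (GLMs) with $p\ge n$ covariates has mostly treated two special cases of this situation.

In the first case the nonzero coefficients may have any size, but there must be very few of them. The debiased lasso \citep{zz14,vdg14,jm14} is asymptotically normal when their number satisfies $s_0=o(\sqrt n/\log p)$. For binary outcomes, \citet{guo21} and \citet{cgm23} avoided sparsity of the inverse information matrix under essentially the same condition. In the worst case this condition cannot be improved \citep{cg17,cgm23}, although in linear models it can be relaxed when the design has a known or sparse precision matrix \citep{jm18}.

In the second case every nonzero coefficient is large enough to be selected, and inference is based on the selected model. Normality results of this kind, from \citet{fl11} to \citet{cd26}, typically need $s_0=o(n^{1/3})$. Even a correct model is difficult to refit when it is large, because the maximum likelihood estimator in dimension $d$ has a bias of order $d/n$ \citep{portnoy88,sc19}. The refined debiased lasso of \citet{xia23} assumes $d^2/n\to0$. The jackknife reaches $d$ close to $n^{2/3}$ \citep{lin24}, and higher order corrections go further for smooth functionals in a given model \citep{kol22}. These corrections do not address the bias caused by signals that were not selected.

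Multiple sample splitting \citep{wang20,fl21,vn23} belongs to the second case, and it raises the further difficulty that the selected model changes from split to split. Theorem 3 of \citet{vn23} establishes asymptotic normality when
\begin{equation}\label{old}
 s_0\log p=o(\sqrt n),\qquad s_0^{3/2}\log s_0=o(\sqrt n),\qquad
 \min_{j:\bz_j\ne0}|\bz_j|\gtrsim s_0\sqrt{\log(p)/n},
\end{equation}
and when the selected models satisfy two stability conditions, their Assumptions 6 and 7. The general limit theorem of \citet{fava25} likewise assumes that the trained model converges.

We improve the theorem of \citet{vn23} by modifying both stages of their procedure. Call a coefficient weak if it lies below a fixed multiple of $\sqrt{\log(p)/n}$, and let $W$ be the $\ell_1$ norm of the weak coefficients. Under the same regularity assumptions, we replace \eqref{old} and both stability conditions by
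\begin{equation}\label{new}
 W\sqrt{\log p}\to0 .
\end{equation}
Each of the two cases above implies \eqref{new}. So do many configurations covered by neither, such as order $n/\log p$ strong signals together with $o(\sqrt n/\log p)$ weak ones. We also prove that \eqref{new} cannot be weakened. The closest precedents that we know concern linear models. \citet{li20} showed, under an irrepresentable condition, that a bootstrap correction improves the debiased lasso when most signals are strong. \citet{akk20} treated a known set of unrestricted controls together with an $\ell_1$ bound on the remaining coefficients. In a linear model the strong signals can be projected out exactly, which is not possible in a GLM. Our argument has three parts.

For model selection, we follow the lasso with firm thresholding steps \citep{gb97,zhang10} applied to a score with random complex weights. The weights remove the bias of order $d/n$, which could otherwise hide a strong signal. The use of imaginary noise to cancel bias goes back to \citet{stef89}, and our leave-one-out expansions are of the kind used by \citet{ek18}. The selected model need not be correct, but the coefficients that it omits have $\ell_1$ norm $O(W)$.

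For estimation, we refit the selected model with complex weights, and then take a debiasing step that balances the selected covariates exactly and the others approximately. Such balancing was used by \citet{jm14} and \citet{akk20}, and residuals were divided by the variance function in \citet{guo21}. As in \citet{nr18}, the refit and the balancing weights come from separate subsamples. Together these devices leave a bias that depends only on the omitted coefficients.

For averaging over splits, we show that the debiasing direction is close to a deterministic vector, even though the selected model is random. This vector solves a population lasso problem similar to the one in \citet{vdg19}. Stability is therefore proved rather than assumed, and a simple variance estimator is consistent.

\section{Methods}

We describe the weighted score and the selection rule first, and then the single and multiple splitting estimators.

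\subsection{Notation}

Let $(y_i,x_i)$, $i=1,\ldots,n$, be independent copies of $(y,x)$, where $x\in\mathbb R^p$ may include an intercept and $p\ge n$. For simplicity $n=3m$ with $m$ an integer. Given $x$, the response has density $\exp\{y\theta-A(\theta)\}$ with respect to a known measure $\nu$, where $\theta=x^T\bz$. Write
\[
 \varepsilon=y-A'(\theta),\qquad \Omega=E(xx^T),\qquad \Sigma=E\{A''(\theta)xx^T\}.
\]
The target is $a^T\bz$, where $a$ is a unit vector supported on a prespecified set $S$. The law of $x$, as well as $p$, $\bz$, $S$ and $a$, may change with $n$.

For an index set $U$, we obtain $b_U$ from $b$ by setting the entries outside $U$ to zero, and we identify it with the corresponding subvector. A principal submatrix is written $\Omega_U$, and $\triangle$ denotes symmetric difference. The Euclidean and operator norms are both $\|\cdot\|$. The transpose of a complex vector is taken without conjugation. The sub-Gaussian norm is $\sg{Z}=\inf\{t>0:E\exp(|Z|^2/t^2)\le2\}$.

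The procedure uses the constant $K\ge1$ from the assumptions in Section \ref{s:theory}, and a large constant $C_0$. Set
\[
 \lambda=C_0\sqrt{\frac{\log p}{n}},\quad \lambda_0=\frac{\lambda}{\sqrt{C_0}},\quad
 k_0=\lceil\lambda_0^{-2}\rceil,\quad h=\frac1{K^2},\quad \kappa=\frac1{4K^3},\quad T=\lceil\log^2n\rceil .
\]
The set of target or strong coefficients, and the total size of the weak ones, are
\[
 H=S\cup\{j:|\bz_j|>6K^3\lambda\},\qquad W=\|\bz_{H^c}\|_1 .
\]
Both are unknown.

\subsection{A score with complex weights}

The measure $\nu$ will have bounded support, so $e^A$ is an entire function. Hence we can fix $\rho\in(0,1]$ such that $A'$ is analytic and $A''$ has no zero in a neighborhood of
\[
 \mathcal R=\{t\in\mathbb C:\operatorname{dist}(t,[-K,K])\le\rho\}.
\]
Let $\Pi$ be the nearest point projection onto $\mathcal R$, and define the working residual
\[
 \psi(y,t)=\frac{y-A'(\Pi t)}{A''(\Pi t)},\qquad t\in\mathbb C .
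\]
Let $\omega=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then $E\omega=1$ and $E\omega^k=0$ for all $k\ge2$. Therefore
\begin{equation}\label{weight}
 E\{\omega g(\omega)\}=g(0)\quad\text{whenever $g$ is analytic in $\{|\omega|<3\}$}.
\end{equation}
We attach independent copies $\omega_i$ of $\omega$ to the observations. For a subsample $\mathcal D$ of size $m$, put
\[
 G(b)=\frac1m\sum_{i\in\mathcal D}\omega_i\,\psi(y_i,x_i^Tb)\,x_i,\qquad b\in\mathbb C^p .
\]
The purpose of \eqref{weight} is that each weighted residual behaves, in expectation, as though its own observation had been left out of the fit.

\subsection{Model selection}\label{s:select}

For $z\in\mathbb C^p$, define the firm thresholding map by $\mathcal T(z)_j=z_j$ for $j\in S$ and
\[
 \mathcal T(z)_j=z_j\min\{1,(1+\kappa)(1-\lambda/|z_j|)_+\},\qquad j\notin S .
\]
On the subsample $\mathcal D$, compute the lasso
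\[
 \beta^L\in\argmin_{b\in\mathbb R^p}\ \frac1m\sum_{i\in\mathcal D}\{A(x_i^Tb)-y_ix_i^Tb\}+\lambda_0\|b\|_1 .
\]
Let $b^0$ retain the $k_0$ entries of $\beta^L$ that are largest in absolute value, and iterate
\[
 b^{t+1}=\mathcal T\{b^t+hG(b^t)\},\qquad t=0,\ldots,T-1 .
\]
The selected model $\Sh$ is the union of $S$ and the support of the last iterate. The pilot estimator $\bar\beta$ is the real part of that iterate.

\subsection{Debiased estimation after a single split}

Partition the sample, independently of the data, into three subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m$. Choose a balancing tolerance $\tau\ge\lambda$; the default is $\tau=\lambda$. Then:
\begin{enumerate}
\item on $\mathcal D_1$, compute $\Sh$ and $\bar\beta$ as in Section \ref{s:select};
\item on $\mathcal D_2$, apply the update $b\leftarrow b+hG_{\Sh}(b)$ a total of $T$ times, starting from $\bar\beta$, and call the result $\check b$;
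\item on $\mathcal D_3$, set $w_i=A''(\Pi x_i^T\bar\beta)$ and $\widehat\Sigma=m^{-1}\sum_{i\in\mathcal D_3}w_ix_ix_i^T$, and compute
\begin{equation}\label{direction}
 \widehat\eta\in\argmin_{v\in\mathbb R^p}\ \tfrac12v^T\widehat\Sigma v-a^Tv+\tau\|v_{\Sh^c}\|_1 ;
\end{equation}
\item with $u_i=w_ix_i^T\widehat\eta$, let $\widetilde\beta_a$ be the real part of
\begin{equation}\label{estimator}
 \frac1m\sum_{i\in\mathcal D_3}u_i\{x_i^T\check b+\psi(y_i,x_i^T\check b)\},
\end{equation}
truncated to $[-2K^2,2K^2]$, and let $\widetilde\sigma^2=\widehat\eta^T\widehat\Sigma\widehat\eta$.
\end{enumerate}
Ties are broken by any measurable rule. If a minimizer fails to exist, we set $\widetilde\beta_a=0$ and $\widetilde\sigma=1$. By the optimality conditions for \eqref{direction}, the quantity \eqref{estimator} equals $a^T\check b$ plus a weighted average of residuals, as for the usual debiased lasso. One split requires two convex programs and $2T$ evaluations of a score.

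\subsection{Debiased estimation after multiple splits}

Take any $B\ge1$ partitions $(\mathcal D_{1,l},\mathcal D_{2,l},\mathcal D_{3,l})$, chosen independently of the data and the weights. Let $\widetilde\beta_{a,l}$ and $\widetilde\sigma_l^2$ be the resulting estimates, and define
\[
 \widehat\beta_a=\frac1B\sum_{l=1}^B\widetilde\beta_{a,l},\qquad
 \pi_i=\frac3B\sum_{l=1}^B1\{i\in\mathcal D_{3,l}\},\qquad
 \widehat V=\frac{\operatorname{median}_l\widetilde\sigma_l^2}{n^2}\sum_{i=1}^n\pi_i^2 .
\]
Confidence intervals use the standard error $\widehat V^{1/2}$ and normal quantiles. For independent uniform splits, $E\pi_i^2=1+2/B$. We call the splits balanced if every $\pi_i$ equals one. This holds if all partitions are used. It also holds if each partition is used with its two cyclic rotations, as in cross-fitting \citep{dml18}.

\section{Theoretical Results}\label{s:theory}

We assume the following, where $K$ and $\nu$ do not change with $n$.
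\begin{enumerate}
\item $\|x\|_\infty\le K$ almost surely, and $\sg{v^Tx}\le K\|v\|$ for all $v\in\mathbb R^p$.
\item The smallest eigenvalue of $\Omega$ is at least $1/K$.
\item $\nu$ is a finite measure on $[-K,K]$ that is not concentrated at one point.
\item $|x^T\bz|\le K$ almost surely.
\item $W\sqrt{\log p}\to0$, and the target set satisfies $|S|\log p=o(n)$.
\end{enumerate}

Assumptions 1--4 are implied by Assumptions 1--4 of \citet{vn23}, whose bound on the derivative of the loss requires a bounded response. Logistic and binomial regression are included. It follows that the eigenvalues of $\Omega$ lie in $[1/K,K^2]$, that those of $\Sigma$ are bounded above and away from zero, and that $\|\bz\|^2\le K^3$.

Assumption 5 takes the place of all their remaining conditions. Since $W\le6K^3\lambda s_0$, it follows from the first condition in \eqref{old} and their requirement $|S|=O(s_0)$. It is much weaker than these. For example, let $p=n^2$, and let $\bz$ have $n^{0.9}$ entries of size $n^{-0.45}$ and $n^{0.4}$ entries of size $\sqrt{\log(p)/n}$. Let $x$ be a vector of independent signs conditioned on $|x^T\bz|\le K$, with $K$ large. Then the assumptions hold for any target set of fixed size, while all three conditions in \eqref{old} fail.

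The limiting variance is $\sigma^2=\eta^T\Sigma\eta$, where
\[
 \eta=\argmin_{v\in\mathbb R^p}\ \tfrac12v^T\Sigma v-a^Tv+\tau\|v_{H^c}\|_1 .
\]
In Theorems \ref{t1}--\ref{t3}, $C_0$ is any fixed number above a threshold that depends only on $K$ and $\nu$. The constant $C$ also depends only on $K$ and $\nu$. The proofs are in Appendices A--D.

\begin{theorem}\label{t1}
(Screening in the presence of weak signals.) Under Assumptions 1--5 and for large $n$, the following hold with probability at least $1-n^{-2}$:
\begin{gather*}
 |\Sh|\le\lambda^{-2},\qquad |\Sh\triangle H|\le CW/\lambda,\qquad \|\bar\beta-\bz\|\le C/(C_0\sqrt{\log n}),\\
 \|\bz_{\Sh^c}\|_1\le CW,\qquad \|\bz_{\Sh^c}\|^2\le C\lambda W .
\end{gather*}
\end{theorem}

\begin{theorem}\label{t2}
(Normal limit for one split.) Suppose that Assumptions 1--5 hold. Let $\tau=\lambda$, or more generally let $\tau\ge\lambda$ with $\sqrt n\,\tau W\to0$. Then
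\[
 E\Big|\widetilde\beta_a-a^T\bz-\frac1m\sum_{i\in\mathcal D_3}\eta^Tx_i\,\varepsilon_i\Big|=o(n^{-1/2}),
 \qquad \widetilde\sigma^2-\sigma^2=o_p(1),
\]
and $\sqrt m(\widetilde\beta_a-a^T\bz)/\widetilde\sigma\to N(0,1)$ in distribution.
\end{theorem}

\begin{theorem}\label{t3}
(Normal limit for the average over splits.) Under the conditions of Theorem \ref{t2}, and for any sequence $B=B_n\ge1$,
\[
 \frac{\widehat\beta_a-a^T\bz}{\widehat V^{1/2}}\to N(0,1)
\]
in distribution. Moreover, $n\widehat V=\sigma^2n^{-1}\sum_i\pi_i^2+o_p(1)$, which is $\sigma^2+o_p(1)$ for balanced splits, and
\begin{equation}\label{variance}
 a_H^T\Sigma_H^{-1}a_H\le\sigma^2\le a^T\Sigma^{-1}a .
\end{equation}
If $W=0$ and $\tau\ge C$, then $\sigma^2$ equals the oracle variance $a_H^T\Sigma_H^{-1}a_H$.
\end{theorem}

These results hold along every sequence of distributions that satisfies the assumptions. With $\tau=\lambda$, they are therefore uniform over any class defined by Assumptions 1--4 and $W\le W_n$, provided that $W_n\sqrt{\log p}\to0$. The next theorem is a converse. It applies to every $\nu$, and it allows an arbitrary block $\beta^\circ$ of further coefficients, which may even be known.

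\begin{theorem}\label{t4}
(Necessity of the condition on weak signals.) Fix $\gamma\in(0,1/2)$. There is $c_0>0$, depending on $K,\nu,\gamma$, with the following property. Let $(x^\circ,\beta^\circ)$ be a design and a coefficient vector of dimension at most $p/2$ that satisfy Assumptions 1--4. Let $b_1,\ldots,b_k$ be nonzero numbers, put $W_0=\sum_l|b_l|$, and suppose that
\[
 \max_l|b_l|\le c_0\sqrt{\frac{\log p}{n}},\quad k\le\min\Big\{p^\gamma,\frac n{\log p}\Big\},\quad W_0\le1,\quad W_0\sqrt{\log p}=o(n^{1/6}).
\]
There is a finite family of models that satisfy Assumptions 1--4, with a constant depending only on $K$, and whose coefficients consist of a target $\bz_1$, the block $\beta^\circ$, the numbers $b_1,\ldots,b_k$, and zeros. For this family:
\begin{enumerate}
\item[(a)] if some statistics $\widehat\beta_1$ and $\widehat s>0$ satisfy $(\widehat\beta_1-\bz_1)/\widehat s\to N(0,1)$ and $\widehat s=O_p(n^{-1/2})$ uniformly, then $W_0\sqrt{\log p}\to0$;
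\item[(b)] if $W_0\sqrt{\log p}\to\infty$, then no estimator of $\bz_1$ is uniformly root-$n$ consistent.
\end{enumerate}
\end{theorem}

To combine the two directions, let $S=\{1\}$, let $K$ be large, and suppose that $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$ and $\log p=o(n)$. Then uniform root-$n$ normal inference over the class $W\le W_n$ is possible \emph{if and only if} $W_n\sqrt{\log p}\to0$. Sufficiency is Theorem \ref{t3}. For necessity, pass to a subsequence on which $W_n\sqrt{\log p}$ is bounded away from zero. Apply Theorem \ref{t4}(a) with $\beta^\circ=0$, $k=\lceil\sqrt n/\log p\rceil$ and $b_l=c/(k\sqrt{\log p})$ for a small $c>0$.

Theorems \ref{t1}--\ref{t3} concern the modified procedure, and we make no claim about the original estimator of \citet{vn23} under Assumption 5. Our tuning constants are chosen for the proofs, and we have not studied their numerical performance.

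\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem 1: The weighted fit and the selected model}

In Appendices A--C, the constants $c,C,C_1$ depend only on $K$ and $\nu$. We take $C_0$ large relative to them, and then take $n$ large. Put $r_n=1/(C_0\sqrt{\log n})$. Since $\|\bz\|^2\le K^3$ and $|S|\lambda^2\to0$,
\begin{equation}\label{sizes}
 |H|\le\tfrac12\lambda^{-2},\qquad \lambda^{-2}\le nr_n^2,\qquad \|\bz\|_1\le C/\lambda,\qquad
 \|\bz_{H^c}\|^2\le C\lambda W=o(n^{-1/2}).
\end{equation}
Also $n/C_0\le k_0\log p\le2n/C_0$, and $\|I-h\Omega\|\le1-4\kappa$.

We use standard concentration inequalities \citep{blm13,ver18}. In particular, Bernstein's inequality and a net give the following bound. Consider an average of $m$ independent centered vectors or square matrices of dimension $d$, whose linear or bilinear forms in unit vectors have sub-exponential norm at most $C$. If $d+t\le Cn$, its norm is at most $C\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$. We call this the net bound.

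The function $\psi$ is bounded, Lipschitz in $t$, and real for real $t$. It is analytic with bounded first and second derivatives in the interior of $\mathcal R$. Direct calculation gives $E\{\psi(y,\theta)|x\}=0$ and $E\{\psi'(y,\theta)|x\}=-1$. Let
\[
 q(y,t,t')=\frac{\psi(y,t)-\psi(y,t')}{t-t'} .
\]
On the diagonal, a difference quotient is defined as the derivative where the function is analytic, and as zero elsewhere. Then
\begin{equation}\label{quotient}
 |q(y,t,t')-\psi'(y,\theta)|\le C\min\{1,|t-\theta|+|t'-\theta|\}.
\end{equation}
Put $\Psi(b)=E\{\psi(y,x^Tb)x\}$ and $\Gamma(b,b')=-E\{q(y,x^Tb,x^Tb')xx^T\}$. We have $\Psi(\bz)=0$. By \eqref{quotient} and Assumption 1,
\begin{equation}\label{population}
\begin{split}
 \Psi(b)-\Psi(b')&=-\Gamma(b,b')(b-b'),\\
 \|\Gamma(b,b')-\Omega\|&\le C(\|b-\bz\|+\|b'-\bz\|).
\end{split}
\end{equation}

The lemmas below concern one subsample, with $\widehat\Omega=m^{-1}\sum_ix_ix_i^T$. Lemmas \ref{l1}--\ref{l4} hold with the same proofs for samples of size $m+O(1)$, keeping the divisor $m$. A superscript $(i)$ means that observation $i$ has been removed.

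\begin{lemma}\label{l1}
There is $r\in(0,1/2)$, depending only on $K$ and $\nu$, such that the following hold with probability at least $1-n^{-20}$, simultaneously for all $U$ with $|U|\le3k_0$.
\begin{enumerate}
\item[(a)] $\|\widehat\Omega_U-\Omega_U\|\le CC_0^{-1/2}$.
\item[(b)] If $U\supseteq H$, and $b,b'\in\mathbb C^p$ are supported on $U$ and lie within distance $r$ of $\bz$, then
\[
 \|b-b'+hG_U(b)-hG_U(b')\|\le(1-3\kappa)\|b-b'\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The net bound with $t=5k_0\log p$ and a union bound over $U$ give (a). They give the same bound for the $U$ block of $m^{-1}\sum_i\omega_i\psi'(y_i,\theta_i)x_ix_i^T+\Omega$. Now
\[
 G(b)-G(b')=\frac1m\sum_i\omega_i\,q(y_i,x_i^Tb,x_i^Tb')\,x_ix_i^T(b-b').
\]
Put $\Delta_i=|x_i^T(b-\bz)|+|x_i^T(b'-\bz)|$. By \eqref{quotient} and the Cauchy--Schwarz inequality, it suffices to make
\begin{equation}\label{remainder}
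 \Big\|\frac1m\sum_i\min(1,\Delta_i)\,x_{i,U}x_{i,U}^T\Big\|
\end{equation}
smaller than a given constant. By (a) and $|x_i^T\bz_{H^c}|\le KW\to0$, we have $\sum_i\Delta_i^2\le Cmr^2$. Thus at most $m_1=\lceil Crm\rceil$ indices have $\Delta_i>\sqrt r$.

For a fixed set $I$ of $m_1$ indices and a fixed real unit vector $v$, Markov's inequality gives $P\{\sum_{i\in I}(v^Tx_i)^2>K^2t\}\le2^{m_1}e^{-t}$. Take a union bound over $I$, $U$ and a $1/2$-net of the unit sphere in $\mathbb R^U$. With probability at least $1-e^{-k_0\log p}$,
\[
 \max_{I,U}\Big\|\sum_{i\in I}x_{i,U}x_{i,U}^T\Big\|\le C\{m_1\log(em/m_1)+k_0\log p\}.
\]
So \eqref{remainder} is at most $C\{\sqrt r+r\log(1/r)+1/C_0\}$. Choose $r$ small and $C_0$ large.
\end{proof}

We decrease $r$ if necessary, so that \eqref{population} gives $\|\Gamma(b,b')-\Omega\|\le\kappa$ for $b,b'$ within distance $r$ of $\bz$.

Fix a nonrandom model $M$ with
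\begin{equation}\label{admissible}
 d=|M|\le\lambda^{-2},\qquad e_M=\|\bz_{M^c}\|\le n^{-1/4},
\end{equation}
and let $\mathbb B=\{b\in\mathbb C^p:\supp b\subseteq M,\ \|b-\bz\|\le r\}$. The map $b\mapsto b+h\Psi_M(b)$ is $(1-3\kappa)$-Lipschitz on $\mathbb B$. It preserves real vectors and moves $\bz_M$ by at most $Ce_M$. By the contraction principle, $\Psi_M$ has a real root $b^*\in\mathbb B$, and
\begin{equation}\label{bstar}
 \|b^*-\bz\|+\|\Psi(b^*)\|\le Ce_M .
\end{equation}
On the event of Lemma \ref{l1}, taking $U=M\cup H$ shows that $b\mapsto b+hG_M(b)$ is also $(1-3\kappa)$-Lipschitz on $\mathbb B$. In particular,
\begin{equation}\label{inverse}
 \|b-b'\|\le C\|G_M(b)-G_M(b')\|,\qquad b,b'\in\mathbb B .
\end{equation}

\begin{lemma}\label{l2}
Let $\Ev$ be the event that the conclusions of Lemma \ref{l1} hold and that $G_M$ has a root $\bh\in\mathbb B$, necessarily unique, with
\[
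 \|\bh-\bz\|\le C_1r_n,\qquad \max_i|x_i^T(\bh-\bz)|\le\rho/2 .
\]
For a suitable $C_1$, we have $P(\Ev^c)\le n^{-10}$.
\end{lemma}

\begin{proof}
The vector $G_M(b^*)$ is centered. By the net bound and \eqref{sizes}, its norm is at most $Cr_n$ with probability at least $1-n^{-20}$. The contraction principle and \eqref{bstar} give a root satisfying the first inequality. For any fixed $b$ with $\|b-\bz\|\le C_1r_n$,
\begin{equation}\label{tail}
 P\{|x^T(b-\bz)|>\rho/4\}\le2\exp(-cC_0^2\log n)\le n^{-20}.
\end{equation}
Construct the roots $\bh^{(i)}$ in the same way. By \eqref{inverse},
$\|\bh-\bh^{(i)}\|\le C\|G_M(\bh^{(i)})\|\le C\sqrt d/n$.
Hence $|x_i^T(\bh-\bh^{(i)})|\le Cd/n\le\rho/4$. Now apply \eqref{tail} to $\bh^{(i)}$, which is independent of $x_i$, and take a union bound over $i$.
\end{proof}

We set $\bh=b^*$ outside $\Ev$, so that $\|\bh-\bz\|\le C_1r_n$ always.

\begin{lemma}\label{l3}
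Let $(y_0,x_0,\omega_0)$ be a further independent observation. On $\Ev$, for each $|\omega|<3$, the equation
\[
 G_M(b)+m^{-1}\omega\,\psi(y_0,x_0^Tb)\,x_{0,M}=0
\]
has a unique solution $b(\omega)\in\mathbb B$, and $\|b(\omega)-\bh\|\le C\sqrt d/n$. Moreover:
\begin{enumerate}
\item[(a)] If $|x_0^T(\bh-\bz)|\le\rho/2$, then $b(\omega)$ is analytic in $\omega$.
\item[(b)] Let $b^+=b(\omega_0)$, and let $G^+$ include the new observation. Conditionally on the original sample, for all $v\in\mathbb C^p$ and $j\le p$,
\[
 \sg{v^T(b^+-\bh)}\le C\|v\|/n,\qquad \sg{G_j^+(b^+)-G_j(\bh)}\le C/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The added term has norm at most $C\sqrt d/n$ and Lipschitz constant at most $Cd/n=o(1)$. The corresponding fixed point map is therefore $(1-2\kappa)$-Lipschitz on $\mathbb B$. Its iterates from $\bh$ stay within $C\sqrt d/n$ of $\bh$ and converge uniformly in $\omega$. For every $b\in\mathbb B$ within such a distance of $\bh$,
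\begin{equation}\label{move}
 |v^T(b-\bh)|\le Cd/n\le\rho/4\qquad\text{whenever }\|v\|_\infty\le K .
\end{equation}
Under the condition in (a), every argument of $\psi$ thus stays in the interior of $\mathcal R$. Each iterate is analytic in $\omega$, and so is the limit.

For (b), let $-J$ be the Jacobian of $G_M$ at $\bh$. Then $\|I-hJ\|\le1-3\kappa$, so $\|J^{-1}\|\le C$. Put
\[
 s=\omega_0\psi(y_0,x_0^Tb^+),\qquad b^\circ=\bh+sJ^{-1}x_{0,M}/m,\qquad g_i=x_{i,M}^TJ^{-1}x_{0,M}/m .
\]
Here $|s|\le C$ and $G_M(b^+)=-sx_{0,M}/m$. By \eqref{move} and Taylor's formula,
\begin{equation}\label{taylor}
 \psi(y_i,x_i^Tb^\circ)=\psi(y_i,x_i^T\bh)+\psi'(y_i,x_i^T\bh)\,sg_i+O(|g_i|^2).
\end{equation}
Combining this with Lemma \ref{l1}(a) and \eqref{inverse} gives
\[
 \|b^+-b^\circ\|\le C\|G_M(b^\circ)+sx_{0,M}/m\|\le Cn^{-1/2}\|g\|\,\|g\|_\infty .
\]
We have $\|g\|\le C\sqrt{d/n}$. Each $g_i$ is a linear form in $x_0$ with coefficient norm at most $C\sqrt d/n$, so $\sg{\|g\|_\infty}\le C\sqrt{d\log n}/n$. It follows that
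\[
 \sg{\|b^+-b^\circ\|}\le Cd\sqrt{\log n}/n^2\le C/n .
\]
Since $|v^T(b^\circ-\bh)|\le C|v_M^TJ^{-1}x_{0,M}|/n$, the first bound in (b) follows.

By Lemma \ref{l1}(a) and $|x_{ij}|\le K$, the function $G_j$ is $C$-Lipschitz on $\mathbb B$. By \eqref{taylor}, $G_j(b^\circ)-G_j(\bh)=sv_j^Tx_0/m+O(\|g\|^2/m)$, where $v_j$ depends only on the original sample and $\|v_j\|\le C$. Finally, $|G_j^+-G_j|\le C/n$. These three facts give the second bound.
\end{proof}

The next lemma shows that analytic functions of $\bh$ have negligible bias.

\begin{lemma}\label{l4}
Let $v\in\mathbb R^p$ satisfy $\|v\|_\infty\le K$. Let $f:\mathbb C\to\mathbb C$ be $1$-Lipschitz, and analytic on $\{|t-v^T\bz|<\rho\}$. Then
\[
 |Ef(v^T\bh)-f(v^Tb^*)|\le Cn^{-9}+Cn\,\alpha(v),\qquad \alpha(v)=P\{|v^T(\bh-\bz)|>\rho/2\}.
\]
Here $\alpha(v)=0$ for a coordinate vector $v$, and $E\alpha(x)\le n^{-20}$ for an independent covariate vector $x$.
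\end{lemma}

\begin{proof}
The last sentence follows from $\|\bh-\bz\|\le C_1r_n$ and \eqref{tail}. Let $q_f(t)$ be the difference quotient of $f$ between $t$ and $v^Tb^*$. It is bounded by one, and analytic on the same disc as $f$. For $b\in\mathbb B$, define
\[
 \varphi(b)=-q_f(v^Tb)\,\{\Gamma(b,b^*)_M\}^{-1}v_M .
\]
Then $\|\varphi(b)\|\le C\sqrt d$. Since $\Gamma$ is symmetric and $\Psi_M(b^*)=0$, \eqref{population} gives
\begin{equation}\label{factor}
 \varphi(b)^T\Psi_M(b)=f(v^Tb)-f(v^Tb^*).
\end{equation}

Add an observation as in Lemma \ref{l3}, and put $L(b)=\psi(y_0,x_0^Tb)\,\varphi(b)^Tx_{0,M}$. Note that $|L|\le Cn$. Let $\Ev^+$ and $\bh^+$ refer to the enlarged sample. On $\Ev^+$ we have $\varphi(\bh^+)^TG^+_M(\bh^+)=0$. Exchangeability therefore gives $E\{1_{\Ev^+}\omega_0L(\bh^+)\}=0$. On $\Ev\cap\Ev^+$ we have $\bh^+=b(\omega_0)$ by uniqueness, so
\begin{equation}\label{exchange}
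 E\{1_{\Ev}\,\omega_0L(b(\omega_0))\}=O(n^{-9}).
\end{equation}

Condition on everything except $\omega_0$. Suppose that $\Ev$ holds, and that both $|x_0^T(\bh-\bz)|$ and $|v^T(\bh-\bz)|$ are at most $\rho/2$. This fails with probability at most $2n^{-10}+\alpha(v)$. Restrict the expectation that defines $\Gamma$ to $\{x:|x^T(\bh-\bz)|\le\rho/2\}$. By \eqref{tail} and the Cauchy--Schwarz inequality, this changes $\Gamma$ by at most $Cn^{-10}$ in norm, and hence changes $L$ by at most $Cn^{-9}$. After this change, $L(b(\omega))$ is analytic in $|\omega|<3$, by \eqref{move} and Lemma \ref{l3}(a). So \eqref{weight} shows that the conditional mean of $\omega_0L(b(\omega_0))$ is $L(\bh)+O(n^{-9})$.

With \eqref{exchange}, we obtain $|E\{1_{\Ev}L(\bh)\}|\le Cn^{-9}+Cn\alpha(v)$. Integrating over $(y_0,x_0)$ and using \eqref{factor} completes the proof.
\end{proof}

\begin{lemma}\label{l5}
Let $\widehat z=\bh+hG(\bh)$ and $z^*=b^*+h\Psi(b^*)$. Then $\|\widehat z-z^*\|_\infty\le\lambda/4$ with probability at least $1-Cn^{-3}$.
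\end{lemma}

\begin{proof}
Lemma \ref{l4} with $f(t)=t$ gives $E\bh_j=b_j^*+O(n^{-9})$. Next apply exchangeability, then Lemma \ref{l3}(a) and \eqref{weight} with observation $1$ as the added one, and then Lemma \ref{l4} conditionally on $(y_1,x_1)$. Uniformly in $j$,
\begin{align*}
 EG_j(\bh)&=E\{\omega_1\psi(y_1,x_1^T\bh)x_{1j}\}\\
 &=E\{\psi(y_1,x_1^T\bh^{(1)})x_{1j}\}+O(n^{-10})=\Psi_j(b^*)+O(n^{-9}).
\end{align*}
Hence $\|E\widehat z-z^*\|_\infty\le Cn^{-9}$.

Write $\widehat z-\widehat z^{(i)}=V_i+V_i'$, where $V_i=(\widehat z-\widehat z^{(i)})1_{\Ev\cap\Ev^{(i)}}$. Let $E_i$ denote expectation given the first $i$ observations and their weights. Since $\widehat z^{(i)}$ does not depend on observation $i$,
\[
 \widehat z-E\widehat z=\sum_i(E_i-E_{i-1})V_i+\sum_i(E_i-E_{i-1})V_i' .
\]
By Lemma \ref{l3}(b) and Jensen's inequality, every coordinate of the first sum is a martingale whose increments have conditional sub-Gaussian norm at most $C/n$. The sub-Gaussian form of Azuma's inequality bounds all these coordinates by $C\sqrt{\log(p)/n}$, with probability at least $1-p^{-3}$. The coordinates of $\widehat z$ and $\widehat z^{(i)}$ are bounded, so $E\|V_i'\|_\infty\le Cn^{-10}$. By Markov's inequality, the second sum has maximum norm at most $1/n$ with probability at least $1-Cn^{-8}$. The claim follows for large $C_0$.
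\end{proof}

We turn to Theorem \ref{t1}, beginning with the initial value. Put $\ell_b=A(x^Tb)-yx^Tb$. By Hoeffding's inequality, the empirical gradient of this loss at $\bz$ has maximum norm at most $\lambda_0/2$ with probability at least $1-p^{-3}$. Convexity then shows that $\beta^L$ exists and that $\|\beta^L\|_1\le R:=3\|\bz\|_1$. The loss is $2K$-Lipschitz in $x^Tb$. Symmetrization, contraction and the bounded differences inequality therefore give
\[
 \sup_{\|b\|_1\le R}\Big|\frac1m\sum_i\ell_b(y_i,x_i)-E\ell_b\Big|\le CR\sqrt{\log(p)/n}
\]
with probability at least $1-p^{-3}$. By \eqref{sizes}, the population excess risk of $\beta^L$ is at most $CR\lambda_0\le CC_0^{-1/2}$. Since $A''\ge c$ on $[-K-1,K+1]$, the Paley--Zygmund inequality gives
\[
 E\ell_{\bz+\delta}-E\ell_{\bz}\ge cE\min\{1,(x^T\delta)^2\}\ge c\min\{1,\|\delta\|^2\}.
\]
Thus $\|\beta^L-\bz\|\le CC_0^{-1/4}$. Also $\|b^0-\beta^L\|\le R/\sqrt{k_0}\le CC_0^{-1/2}$.

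Now take $M=H$, which satisfies \eqref{admissible}, and work on the events of Lemmas \ref{l2} and \ref{l5}. For large $C_0$ we have $\|b^0-\bh\|\le r/2$. By \eqref{bstar}, $\|z^*-\bz_H\|\le Ce_H$.

The map $\mathcal T$ acts coordinatewise, is $(1+\kappa)$-Lipschitz, and moves each coordinate by at most $\lambda$. Outside $S$, it sets $z_j$ to zero exactly when $|z_j|\le\lambda$, and it fixes $z_j$ when $|z_j|\ge(1+4K^3)\lambda$. Recall that $\widehat z_H=\bh$. If $|(z^*-\bz_H)_j|<\lambda/2$, then $|(\widehat z-\bz_H)_j|<\lambda$, and so $\mathcal T(\widehat z)_j=\bh_j$. Otherwise $|\mathcal T(\widehat z)_j-\bh_j|$ is at most $\lambda$ for $j\in H$, and at most $|z_j^*|+\lambda/4$ for $j\notin H$. Therefore
\begin{equation}\label{almostfixed}
 \|\mathcal T(\widehat z)-\bh\|\le2\|z^*-\bz_H\|\le Ce_H .
\end{equation}

Suppose inductively that $|\supp b^t|\le k_0$ and $\|b^t-\bh\|\le r/2$. Put
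\[
 z^t=b^t+hG(b^t),\qquad D_t=\{j:|(z^t-\bz_H)_j|\ge\lambda\}.
\]
Let $D\subseteq D_t$ with $|D|\le k_0$. Lemma \ref{l5} gives $\|(\widehat z-z^*)_D\|\le\frac14\|(z^t-\bz_H)_D\|$. Lemma \ref{l1}(b), with $U=H\cup\supp b^t\cup D$, gives $\|(z^t-\widehat z)_U\|\le(1-3\kappa)\|b^t-\bh\|$. Hence
\begin{equation}\label{count}
 \lambda\sqrt{|D|}\le\|(z^t-\bz_H)_D\|\le\tfrac43\|b^t-\bh\|+Ce_H\le\tfrac12 .
\end{equation}
No such $D$ can have $k_0$ elements. So \eqref{count} holds for $D=D_t$, and $|D_t|\le\lambda^{-2}/4$. By the definitions of $H$ and $\mathcal T$,
\[
 (S\cup\supp b^{t+1})\triangle H\subseteq D_t ,
\]
and thus $|S\cup\supp b^{t+1}|\le\lambda^{-2}\le k_0$. Both $b^{t+1}$ and $\bh$ are supported on the set $U$ formed with $D=D_t$. By \eqref{almostfixed},
\[
 \|b^{t+1}-\bh\|\le(1+\kappa)(1-3\kappa)\|b^t-\bh\|+Ce_H\le(1-2\kappa)\|b^t-\bh\|+Ce_H .
\]
This completes the induction. It also gives $\|b^t-\bh\|\le Ce_H+n^{-1}$ for $t\ge T-1$, which proves the bound on $\bar\beta$.

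If $j\in H\setminus\Sh$, then $|z_j^{T-1}|\le\lambda$, so $|\bz_j|\le2|z_j^{T-1}-\bz_j|$. Applying \eqref{count} at $t=T-1$ gives
\[
 \lambda^2|\Sh\triangle H|+\|\bz_{H\setminus\Sh}\|^2\le C(e_H^2+n^{-2}).
\]
The left side is either zero or at least $\lambda^2\ge1/n$, so the term $n^{-2}$ can be dropped after enlarging $C$. Finally, $e_H^2\le C\lambda W$ and $\lambda\|\bz_{H\setminus\Sh}\|_1\le\|\bz_{H\setminus\Sh}\|^2$. This proves the remaining bounds. The total failure probability is at most $Cn^{-3}\le n^{-2}$. \qed

\section{Proof of Theorem 2: Expansion for one split}

Condition on $\mathcal D_1$ and its weights, in the event of Theorem \ref{t1}. All bounds below are uniform over that event. The model $M=\Sh$ satisfies \eqref{admissible}, with $e_M^2=o(n^{-1/2})$. If $M\ne H$, then Theorem \ref{t1} forces $W\ge\lambda/C$. In every case, therefore,
\begin{equation}\label{stable}
 \tau^2|M\triangle H|\le C(\tau W/\lambda)^2=o(1).
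\end{equation}
In this appendix, sums over $i$ run over $\mathcal D_3$.

Comparing the objective that defines $\eta$ with its value at zero gives $\|\eta\|\le C$. Put $g=a-\Sigma\eta$, so that $\|g\|\le C$. The optimality conditions are
\begin{equation}\label{kkt}
 g_H=0,\qquad |g_j|\le\tau\ \text{ and }\ g_j\eta_j=\tau|\eta_j|\quad(j\notin H).
\end{equation}
They give $\sigma^2\le a^T\eta\le\sigma(a^T\Sigma^{-1}a)^{1/2}$. For $\eta^o=\Sigma_H^{-1}a_H$, they also give $a^T\eta^o=\eta^T\Sigma\eta^o\le\sigma(a^T\eta^o)^{1/2}$. This proves \eqref{variance}, and hence $c\le\sigma^2\le C$.

\begin{lemma}\label{l6}
There is an event $\mathcal A$, determined by the covariates in $\mathcal D_3$ and of probability at least $1-n^{-2}$, on which Lemma \ref{l1}(a) holds for $\mathcal D_3$, the minimizer $\widehat\eta$ exists, and
\[
 \frac1m\sum_i\{x_i^T(\widehat\eta-\eta)\}^2=o(1),\qquad \widetilde\sigma^2-\sigma^2=o(1),\qquad \frac1m\sum_iu_i^2\le C .
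\]
The $o(1)$ bounds are nonrandom.
\end{lemma}

\begin{proof}
The weights satisfy $c\le w_i\le C$. Let $\bar\Sigma=E\widehat\Sigma$, so that $\|\bar\Sigma-\Sigma\|\le C\|\bar\beta-\bz\|\le Cr_n$. Put $\xi=(\widehat\Sigma-\bar\Sigma)\eta$ and $U=H\cup\{j:|g_j|>\tau/2\}$. Then $|U|\le C\lambda^{-2}$, and $\eta$ is supported on $U$ by \eqref{kkt}.

Let $\mathcal A$ be the event that Lemma \ref{l1}(a) holds, $\|\xi\|_\infty\le\lambda/4$, and $\|\xi_U\|\le Cr_n$. Each coordinate of $\xi$ is an average of centered sub-Gaussian variables, and the net bound applies to $\xi_U$. So $\mathcal A$ has the stated probability.

For $j\notin H$, the quantity $\tau(|\eta_j+\delta_j|-|\eta_j|)-g_j\delta_j$ is nonnegative. For $j\notin U$ it is at least $\tau|\delta_j|/2$. Replacing $H$ by $M$ changes the increment of the penalty by at most $\tau\|\delta_{M\triangle H}\|_1$. Also $\widehat\Sigma\eta-a=\xi+(\bar\Sigma-\Sigma)\eta-g$. On $\mathcal A$, the objective in \eqref{direction} at $\eta+\delta$ therefore exceeds its value at $\eta$ by at least
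\begin{equation}\label{basic}
 \tfrac12\delta^T\widehat\Sigma\delta+\tfrac14\tau\|\delta_{U^c}\|_1-\zeta\|\delta\|,\qquad \zeta=Cr_n+\tau|M\triangle H|^{1/2}.
\end{equation}
By \eqref{stable}, $\zeta=o(1)$.

Suppose that the lower bound in \eqref{basic} is nonpositive. Then $\|\delta\|_1\le C\|\delta\|/\lambda\le\sqrt{k_0}\|\delta\|$. Sort the entries of $\delta$ by size and divide them into blocks of length $k_0$. The Euclidean norms of the blocks sum to at most $\|\delta\|+\|\delta\|_1/\sqrt{k_0}\le2\|\delta\|$. Applying Lemma \ref{l1}(a) to each pair of blocks gives
\[
 \delta^T\widehat\Sigma\delta\ge c\,\delta^T\widehat\Omega\delta\ge c(K^{-1}-CC_0^{-1/2})\|\delta\|^2 .
\]
It follows that $\|\delta\|\le C\zeta$ and $\delta^T\widehat\Sigma\delta\le C\zeta^2$. The sublevel set of the objective through $\eta$ is thus compact. So a minimizer exists, and every minimizer satisfies the first claim. Since $\eta^T\widehat\Sigma\eta-\sigma^2=\eta^T\xi_U+O(r_n)=O(r_n)$, the other two claims follow.
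\end{proof}

Let $\bh$, $b^*$ and $\Ev$ refer to the model $M$ and the subsample $\mathcal D_2$. They are independent of $\mathcal D_3$. On $\Ev$, contraction gives $\|\check b-\bh\|\le n^{-2}$. On $\mathcal A$, the expression \eqref{estimator} is a $C$-Lipschitz function of $\check b\in\mathbb B$. On $\Ev\cap\mathcal A$ we may therefore replace $\check b$ by $\bh$, at a cost of $O(n^{-2})$. Define
\[
 R_i(t)=t-\theta_i+\frac{A'(\theta_i)-A'(\Pi t)}{A''(\Pi t)},\qquad F(b)=\frac1m\sum_iu_iR_i(x_i^Tb).
\]
After this replacement, \eqref{estimator} equals
\begin{equation}\label{decomposition}
 (\widehat\Sigma\widehat\eta)^T\bz+\frac1m\sum_i\frac{u_i\varepsilon_i}{A''(\Pi x_i^T\bh)}+F(\bh).
\end{equation}

The vector $\widehat\Sigma\widehat\eta-a$ vanishes on $M$ and is bounded by $\tau$ elsewhere. So the first term in \eqref{decomposition} differs from $a^T\bz$ by at most $\tau\|\bz_{M^c}\|_1\le C\tau W=o(n^{-1/2})$.

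For the second term, put $\Delta_i=\min\{1,|x_i^T(\bh-\bz)|+|x_i^T(\bar\beta-\bz)|\}$. By Lemma \ref{l6}, independence and Assumption 1,
\begin{equation}\label{small}
 E\Big(\frac{1_{\mathcal A}}m\sum_iu_i^2\Delta_i^2\Big)\le o(1)+\frac Cm\sum_iE\{(x_i^T\eta)^2\Delta_i^2\}\le o(1)+Cr_n^2=o(1).
\end{equation}
Moreover, $|u_i/A''(\Pi x_i^T\bh)-x_i^T\eta|\le C|u_i|\Delta_i+|x_i^T(\widehat\eta-\eta)|$. Given $\bh$ and the covariates, the $\varepsilon_i$ are independent, centered and bounded. On $\mathcal A$, the second term thus differs from $m^{-1}\sum_i\eta^Tx_i\varepsilon_i$ by a variable with second moment $o(1/n)$.

It remains to show that
\begin{equation}\label{Fsmall}
 E\{1_{\mathcal A}|F(\bh)|\}=o(n^{-1/2}).
\end{equation}
The function $R_i$ is $C$-Lipschitz. It is analytic for $|t-\theta_i|<\rho$ with bounded second derivative there, and $R_i(\theta_i)=R_i'(\theta_i)=0$. Hence $|R_i(t)|\le C|t-\theta_i|^2$ for all $t$. By the Cauchy--Schwarz inequality and \eqref{bstar},
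\[
 E\{1_{\mathcal A}|F(b^*)|\}\le C\{E|x^T(b^*-\bz)|^4\}^{1/2}\le Ce_M^2=o(n^{-1/2}).
\]
Let $X$ denote the covariates in $\mathcal D_3$. Given $X$, the $u_i$ are fixed, and $|u_i|\le C\sqrt n$ on $\mathcal A$. Applying Lemma \ref{l4} to each $R_i$ gives
\[
 E\big[1_{\mathcal A}\,|E\{F(\bh)|X\}-F(b^*)|\big]\le Cn^{-8}.
\]

For the fluctuation, let $\bh'$ and $\Ev'$ refer to $\mathcal D_2$ with one observation removed. The Efron--Stein inequality gives
\[
 \operatorname{Var}\{F(\bh)|X\}\le mE\{|F(\bh)-F(\bh')|^2\,|X\}.
\]
By Lemma \ref{l2} and \eqref{tail}, outside an event of probability $Cn^{-10}$, both $\Ev$ and $\Ev'$ hold and $\max_i|x_i^T(\bh'-\bz)|\le\rho/2$. The exceptional event is negligible because $F$ is $C$-Lipschitz on $\mathbb B$ when $\mathcal A$ holds. Off that event, put $\delta=\bh-\bh'$, so that $\|\delta\|\le C\sqrt d/n$. On $\mathcal A$, Taylor's formula and the Cauchy--Schwarz inequality give
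\[
 |F(\bh)-F(\bh')|\le|v^T\delta|+C\Big(\frac1m\sum_i|x_i^T\delta|^4\Big)^{1/2},\qquad
 v=\frac1m\sum_iu_iR_i'(x_i^T\bh')\,x_{i,M}.
\]
Set $v=0$ unless $\mathcal A$ holds and $\max_i|x_i^T(\bh'-\bz)|\le\rho/2$. Lemma \ref{l1}(a), together with \eqref{small} for $\bh'$, shows that $E\|v\|^2=o(1)$. The vector $v$ does not depend on the removed observation. By Lemma \ref{l3}(b), the first term therefore has second moment $o(n^{-2})$ on $\Ev\cap\Ev'$. Since $\delta$ is independent of $X$, the second term has second moment at most $Cd^2/n^4=o(n^{-2})$ there. Thus $E[1_{\mathcal A}\operatorname{Var}\{F(\bh)|X\}]=o(1/n)$, which proves \eqref{Fsmall}.

Finally, put $L=a^T\bz+m^{-1}\sum_i\eta^Tx_i\varepsilon_i$, and let $\bar L$ be its truncation to $[-2K^2,2K^2]$. Since $|a^T\bz|\le K^2$, we have $E|L-\bar L|\le\operatorname{Var}(L)=O(1/n)$. Taking real parts and truncating do not increase distances. The events excluded above, including the failure of Theorem \ref{t1}, have total probability $O(n^{-2})$, and $|\widetilde\beta_a-\bar L|\le4K^2$ always. Hence $E|\widetilde\beta_a-L|=o(n^{-1/2})$ unconditionally.

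The variables $\eta^Tx_i\varepsilon_i$ are independent and centered, with variance $\sigma^2$ and bounded third absolute moments. Lyapunov's theorem and Lemma \ref{l6} give the remaining assertions. \qed

\section{Proof of Theorem 3: Averaging over splits}

Condition on the partitions. The vector $\eta$ is the same for every split, and the remainders in Theorem \ref{t2} have a common distribution. By the triangle inequality, uniformly in $B$ and in the partitions,
\[
 E\Big|\widehat\beta_a-a^T\bz-\frac1n\sum_{i=1}^n\pi_i\,\eta^Tx_i\,\varepsilon_i\Big|=o(n^{-1/2}).
\]
We have $0\le\pi_i\le3$ and $\sum_i\pi_i=n$, so $n\le\sum_i\pi_i^2\le3n$. The linear term has variance $\sigma^2n^{-2}\sum_i\pi_i^2$, and its Lyapunov ratio is $O(n^{-1/2})$. It is therefore asymptotically normal.

For each $t>0$, the expected fraction of splits with $|\widetilde\sigma_l^2-\sigma^2|>t$ tends to zero. By Markov's inequality, $\operatorname{median}_l\widetilde\sigma_l^2-\sigma^2=o_p(1)$. This gives the expansion of $\widehat V$, and Slutsky's theorem gives the normal limit.

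The bounds \eqref{variance} were proved after \eqref{kkt}. The vector $a-\Sigma\eta^o$ vanishes on $H$ and has norm at most $C$. If $\tau\ge C$, then $\eta^o$ satisfies \eqref{kkt}, so $\eta=\eta^o$ and $\sigma^2=a_H^T\Sigma_H^{-1}a_H$. When $W=0$, this choice of $\tau$ is permitted and $H=S\cup\supp\bz$. \qed

\section{Proof of Theorem 4: The lower bound}

As in \citet{cg17}, we hide the confounding on a random set of coordinates. Here both hypotheses share the prescribed nuisance coefficients, and the covariates are bounded. Put $\varrho=c_0\sqrt{\log(p)/n}$ with $c_0\le1$, so that $k\varrho^2\le1$. The constants $C$ do not depend on $c_0$.

The covariate vector is $(x_1,x^\circ,z)$, where $x_1\in\{-1,1\}$ is the target covariate. The vector $z$ consists of $N\ge p/3$ independent uniform signs, independent of $x^\circ$. For an ordered list $J$ of $k$ distinct indices in $\{1,\ldots,N\}$, define
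\[
 U=\sum_{l=1}^kb_lz_{J_l},\qquad g=\frac12\sin\Big\{\varrho\sum_{l=1}^k\operatorname{sign}(b_l)z_{J_l}\Big\},\qquad
 \delta=E(gU)=\frac{W_0}2\sin\varrho\,\cos^{k-1}\varrho .
\]
Since $k\varrho^2\le1$, we have $c\varrho W_0\le\delta\le\varrho W_0$.

For $s\in\{-1,1\}$, define $P_{s,J}$ as follows. Given $(x^\circ,z)$, the value $x_1$ has probability $(1-sx_1g)/2$. The response follows the GLM with linear predictor $\theta^\circ+V$, where $\theta^\circ=(x^\circ)^T\beta^\circ$ and $V=s\delta x_1+U$. Thus $\bz_1=s\delta$. The design has density between $1/2$ and $3/2$ relative to the design in which $x_1$ is an independent uniform sign, and $|\theta^\circ+V|\le K+2$. So Assumptions 1--4 hold with a constant depending only on $K$.

Let $f(y,t)=e^{yt-A(t)}$. With respect to the product of the uniform law and $\nu$, the density of $(x_1,y)$ given $(x^\circ,z)$ is
\[
 f_{s,J}=(1-sx_1g)\,f(y,\theta^\circ+V).
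\]
It is bounded above and away from zero. Its average $\bar f_s$ over uniform $z$ does not depend on $J$. Let $\bar P_s$ be the law obtained by replacing $f_{s,J}$ with $\bar f_s$.

Both $g$ and $U$ are odd functions of $z$. For fixed $x_1$, it follows that
\begin{gather*}
 E_z(1-sx_1g)=1,\qquad E_z\{(1-sx_1g)V\}=0,\\
 E_z\{(1-sx_1g)V^2\}=EU^2-\delta^2 .
\end{gather*}
None of these depends on $s$. Also $EU^2=\sum_lb_l^2\le\varrho W_0$. A Taylor expansion of $f$ about $\theta^\circ$ gives
\[
 |\bar f_1-\bar f_{-1}|\le C(\delta^3+E|U|^3)\le C(\varrho W_0)^{3/2}=o(n^{-1/2}).
\]
The squared Hellinger distance between $\bar P_1$ and $\bar P_{-1}$ is thus $o(1/n)$. So the total variation distance between their $n$-fold products tends to zero.

Let $Q_s$ be the average of $P_{s,J}^{\otimes n}$ over all $J$, and put $L_J=f_{s,J}/\bar f_s$. Fix $(x_1,x^\circ,y)$. Then $L_J$ depends only on $z_J$ and has mean one, and flipping one sign changes it by at most $C\varrho$. Let $I$ be the set of indices common to $J$ and $J'$. Conditional independence and the Efron--Stein inequality give
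\[
 E_z(L_JL_{J'})-1=\operatorname{Cov}_z\{E_z(L_J|z_I),E_z(L_{J'}|z_I)\}\le C\varrho^2|I| .
\]
For independent uniform $J$ and $J'$, the variable $|I|$ is hypergeometric. Its moment generating function is bounded by that of a binomial$(k,k/N)$ variable \citep[Theorem 4]{hoef63}. Therefore
\[
 1+\chi^2(Q_s,\bar P_s^{\otimes n})\le Ee^{Cn\varrho^2|I|}\le\exp\big(3p^{\,2\gamma-1+Cc_0^2}\big),
\]
which tends to one when $c_0$ is small enough. Hence the total variation distance between $Q_1$ and $Q_{-1}$ tends to zero.

The targets under these two mixtures are $\delta$ and $-\delta$, and $\sqrt n\,\delta$ has the same order as $W_0\sqrt{\log p}$. Any estimator errs by at least $\delta$ with probability at least $1/2-o(1)$ under one of the mixtures. This proves (b).

For (a), put $T_s=(\widehat\beta_1-s\delta)/\widehat s$. Each $T_s$ converges to $N(0,1)$ under $Q_s$, and hence both do so under $Q_1$. With $\Phi$ the standard normal distribution function, the nonnegative variable $\Phi(T_{-1})-\Phi(T_1)$ has mean tending to zero. By tightness, $T_{-1}-T_1=2\delta/\widehat s\to0$ in probability. Since $\widehat s=O_p(n^{-1/2})$, this forces $\sqrt n\,\delta\to0$. \qed

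\end{document}
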